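# The Blessing of Bounded Rationality without Knowing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Shen, Fang and Xu showed that a Stackelberg leader can learn a boundedly rational follower from few queries, provided that he follows a known logit model. They expected the same benefit under other models of bounded rationality. We show that the leader does not need to know the model.

Suppose only that the follower's response to expected utilities is symmetric in the actions, order preserving, responsive and analytic. Then in every $m\times n$ game, $\tilde O(mn/\epsilon^2)\cdot\exp(O(\sqrt{\log(1/\epsilon)}))$ queries predict his response to all commitments and yield an $\epsilon$-optimal one. The extra factor does not depend on the size of the game, and it is necessary up to the constant in its exponent. Without symmetry, or without analyticity, polynomially many queries do not suffice.

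In games with an inducibility gap we also recover the follower's utilities up to scale. In those games, analyticity can be replaced by i.i.d. payoff noise of unknown law with bounded hazard rate.

## 1 Introduction

A platform that sets prices, or a defender who schedules patrols, sees how agents react but does not see their payoffs. Inverse game theory tries to infer the payoffs from the reactions. In a Stackelberg game with a perfectly rational follower, this can take exponentially many queries [16, 19].

Wu, Shen, Fang and Xu [23] observed that mistakes help. Against a logit follower, their algorithm PURE plays each of the $m$ pure strategies and inverts the logit formula. At a fixed level of rationality it needs $\tilde O(mn/\epsilon^2)$ queries. They called this the blessing of bounded rationality and left other behavioral models for future work.

A leader who does not know the follower's payoffs is unlikely to know the law of his mistakes. We therefore ask: *does the blessing survive when the model of bounded rationality is itself unknown?*

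**The Cost of a Wrong Model.** Consider two followers with three actions. Follower A is logit with $\lambda=1$, and his payoff rows are $\log(2,3,5)$ and $\log(5,3,2)$. Follower B picks uniformly half of the time and is logit otherwise. His rows are $\log(1,4,10)$ and $\log(10,4,1)$.

| Leader's strategy | Follower A | Follower B |
|---|---|---|
| $(1,0)$ | $(0.2,\ 0.3,\ 0.5)$ | $(0.2,\ 0.3,\ 0.5)$ |
| $(0,1)$ | $(0.5,\ 0.3,\ 0.2)$ | $(0.5,\ 0.3,\ 0.2)$ |
| $(\frac12,\frac12)$ | $(0.339,\ 0.322,\ 0.339)$ | $(0.320,\ 0.360,\ 0.320)$ |

*Table 1: Two followers that pure strategies cannot distinguish.*

The middle action is never a best response for A. For B it is the unique best response to $(\frac12,\frac12)$. So mixed strategies must be queried. The unknown model is a function of $n$ variables whose arguments are also unknown, and one might expect to need exponentially many of them.

**Our Results.** For symmetric analytic models, the number of mixed strategies needed does not depend on $m$ or $n$.

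1. **Identification (Theorem 1).** Exact responses determine the utilities up to scale and row shifts, in every game where the leader can influence the follower at all.
2. **Sample complexity (Theorem 2, the main result).** In every game, the $m$ pure strategies and $\exp(O(\sqrt{\log(1/\epsilon)}))$ mixed strategies suffice to predict every response. The number of queries exceeds that of PURE by a factor $\epsilon^{-o(1)}$. With an inducibility gap, the utilities are recovered at the same rate (Corollary 1).
3. **Independent noise (Theorem 3).** With an inducibility gap, polynomially many queries suffice for i.i.d. payoff noise whose unknown density need not even be continuous.
4. **Limits (Theorem 4).** The factor $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$ is unavoidable. Dropping symmetry or analyticity from Theorem 2 makes the complexity superpolynomial.

All bounds count queries. We make no claim about running time. The constants depend on a parameter $L$ that bounds how strongly and how smoothly the follower reacts, and they grow very quickly with $L$.

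## 2 Related Work

**Learning in Stackelberg Games.** Best-response feedback is studied in [2, 16, 19]. Haghtalab et al. [10] learn logit attackers in security games, and [23] treats general games. Later work covers Markov games [5], active experimental design [4] and an unknown rationality parameter [24]. All of these results on quantal feedback assume the logit formula. Sinha, Kar and Tambe [22] learn nonparametric Lipschitz responses, but under a fixed distribution of strategies and with a bound exponential in the number of actions. We know of no earlier polynomial bound for optimal commitment in general games when both the utilities and a nonparametric response model are unknown.

**Bounded Rationality.** McKelvey and Palfrey [18] derive quantal responses from payoff noise. Haile, Hortaçsu and Kosenok [11] show that unrestricted noise can explain any behavior in a single game. Goeree, Holt and Palfrey [9] restore empirical content through axioms, and our regular models are a symmetric, quantitative variant of theirs. Heterogeneous rationality is studied in [20].

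**Inverse Game Theory and Discrete Choice.** Reading the order of utilities from the order of choice probabilities goes back to Manski [17]; see also Fox [8]. Alanqary et al. [1] recover utilities up to affine maps from better-response feedback to recommendations. Theorem 1 and Corollary 1 use this ordinal idea. Inverting choice probabilities is due to Hotz and Miller [12], and Compiani [7] estimates inverse demand with polynomials under exchangeability restrictions.

We borrow three further ideas. Counting symmetric polynomials by integer partitions to obtain approximation rates comes from Bachmayr et al. [3]. Our use of local covers and weighted Taylor expansions follows Cohen and DeVore [6]. Our elimination argument is of the kind used for eluder dimension and Bellman rank [13, 21].

## 3 Problem Formulation

**Game Setup.** The leader has payoffs $U\in[0,1]^{m\times n}$, with $n\ge2$, and commits to $x\in\Delta_m$. The follower has a payoff matrix $V$ with columns $V_j$. He draws an action from $Q(V^\top x)\in\Delta_n$, and the leader earns $x^\top UQ(V^\top x)$.

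As in [23], only utility differences affect his choice, so we center the rows of $V$. Throughout, $\|\cdot\|$ is the maximum norm, and

$$H=\Big\{u\in\mathbb R^n:\sum_j u_j=0\Big\},\qquad B=\{u\in H:\|u\|\le1\}.$$

We assume that the rows of $V$ lie in $B$. This covers all payoffs in $[0,1]$. Let $H_{\mathbb C}$ be the space of complex zero-sum vectors, and let $B(r)$ be the open $r$-neighborhood of $B$ in $H_{\mathbb C}$.

We describe the model by $q=nQ-\mathbf 1$, which maps $B$ to $H$. The *response* of the pair $(q,V)$ is $y(x)=q(V^\top x)$. Fix $L\ge4$. Constants, including those in $O(\cdot)$, depend only on $L$ unless stated otherwise.

**Definition 1 (Response Models).** A model is *regular* if the following hold on $B$.

- (A1) *Symmetry:* $q(\pi u)=\pi q(u)$ for every permutation $\pi$ of the actions.
- (A2) *Order:* $u_j\ge u_k$ implies $q_j(u)\ge q_k(u)$.
- (A3) *Responsiveness:* $\|u-u'\|/L\le\|q(u)-q(u')\|\le L\|u-u'\|$.

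A regular model is *analytic* if it also satisfies:

- (A4) $q$ extends holomorphically to $B(1/L)$, with $\|q\|\le L$ there.

**Proposition 1 (Examples).** *The following hold with $L$ independent of $n$.*

*(a) Let $Q(u)=\mathbb E\,\mathrm{softmax}(\Lambda u+\zeta)$, where $\Lambda\in[0,\lambda]$ is random and $\zeta\in\mathbb R^n$ is exchangeable given $\Lambda$. If $\mathbb E[\Lambda(1-\|\mathrm{softmax}\,\zeta\|_2^2)]\ge\gamma>0$, the model is analytic with $L=L(\lambda,\gamma)$.*

*(b) Let the follower maximize $u_j+\xi_j$, where the $\xi_j$ are i.i.d. with distribution function $F$ and density $f$. If the hazard rate $f/(1-F)$ is at most $\lambda$ everywhere and at least $\mu>0$ above the median, the model is regular with $L=L(\lambda,\mu)$.*

Part (a) includes logit, mixtures of rationality levels and uniform trembles. It also includes exchangeable noise with any correlation structure, once a logit tremble is added. Probit is analytic if $L$ may depend on $n$. The proofs are in Appendix A.

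**Learning Problem.** The leader knows $L$ but neither $V$ nor $q$. In one query she commits to $x$ and sees one action. An *$\epsilon$-predictor* is a function $\hat y$ with

$$\sup_{x\in\Delta_m}\|\hat y(x)-y(x)\|\le\epsilon.$$

It gives every action probability to within $\epsilon/n$. It therefore estimates the leader's payoff to within $\epsilon$ at every $x$, and it yields a $3\epsilon$-optimal commitment for all $U$ at once.

Utilities can be recovered only up to scale, because the model can absorb a rescaling. We take $\epsilon,\delta\in(0,\frac12)$.

## 4 Theoretical Results

### 4.1 Warm-up: Identification from Mixed Strategies

Suppose first that the leader sees $y(x)$ exactly, and that the models are defined on all of $H$.

**Theorem 1.** *Let $q,\hat q:H\to H$ be real analytic, symmetric and strictly order preserving, with nonzero derivative at $0$. Let $V$ and $\hat V$ have centered rows, and suppose that $q(V^\top x)=\hat q(\hat V^\top x)$ on $\Delta_m$. If the rows of $V$ are not all equal, then $\hat V=aV$ for some $a>0$.*

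*Proof Sketch.* Two actions are equally likely exactly when their utilities tie. Analytic continuation also reveals the ties that lie outside the simplex. These determine the direction of every $V_j-V_k$, and triangles of columns determine the relative lengths. Collinear columns are handled by the derivative at $0$. The full proof is in Appendix B. ∎

The theorem covers strictly dominated actions. Its one exception is necessary, as the first row of Table 1 shows when taken alone.

### 4.2 The Main Result: Learning from Realized Actions

By (A1) and (A3), $q(0)=0$ and $Q_j\le(L+1)/n$. Bernstein's inequality then shows that $O(n\tau^{-2}\log(n/\delta))$ queries at $x$ estimate $y(x)$ to within $\tau$, with probability $1-\delta$. Our algorithm adds a calibration phase to PURE.

> **Algorithm 1 (PURE-Cal).**
> 1. Estimate $y(e_i)$ to within $\tau$ for every pure strategy $e_i$.
> 2. Let $\mathcal C$ be the set of analytic pairs whose responses are within $\tau$ of all estimates so far. Let $D(x)$ be the diameter of the set of their responses at $x$.
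> 3. If $D(x)\le\epsilon$ for all $x$, output any member of $\mathcal C$.
> 4. Otherwise choose $x$ with $D(x)=\epsilon$, estimate $y(x)$ to within $\tau$, and return to Step 2.

**Theorem 2.** *There is $C=C(L)$ such that the following holds with $\Gamma=\exp(C\sqrt{\log(1/\epsilon)})$. For every game and every analytic model, Algorithm 1 with a suitable $\tau$ outputs, with probability at least $1-\delta$, an analytic pair whose response is an $\epsilon$-predictor. It uses at most $m+\Gamma$ distinct strategies and at most*

$$\Gamma\cdot\frac{mn\log(mn/\delta)}{\epsilon^2}$$

*queries.*

The game needs no rank, margin or inducibility condition.

*Proof Sketch.* The response depends nonlinearly on the two unknowns. But if a model $q'$ explains the data, its inverse $g$ satisfies

$$g(y(x))-\sum_i x_i\,g(y(e_i))=0.$$

This equation is linear in $g$ and does not involve the utilities. After one of boundedly many changes of variable, $g$ is close to a symmetric polynomial map of degree $K=O(\log(1/\epsilon))$. These maps form a space of dimension $e^{O(\sqrt K)}$, whatever $n$ is. Each calibration round exhibits a map that nearly satisfies all earlier equations and violates the new one. A packing argument bounds how often this can happen. The full proof is in Appendix C. ∎

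To recover utilities at a quantitative rate, we use the condition from [23].

**Definition 2 (Inducibility Gap).** $V$ has *gap* $\sigma\in(0,1]$ if for every $j$ there is $x^j\in\Delta_m$ with $x^j\cdot(V_j-V_k)\ge\sigma$ for all $k\ne j$.

**Corollary 1.** *Suppose $V$ has a known gap $\sigma$. With probability $1-\delta$, the leader can find $\hat V$ with rows in $B$ such that $\max_{i,j}|\hat V_{ij}-aV_{ij}|\le\epsilon$ for some $a\in[1/(2L^2),2L^2]$. It suffices to use*

*(a) $mn(\sigma^2\epsilon)^{-2-o(1)}\log(mn/\delta)$ queries if the model is analytic;*

*(b) $O\big(m^2n(\sigma^2\epsilon)^{-3}\log\frac{mn}{\sigma\epsilon\delta}\big)$ nonadaptive queries if it is only regular.*

The proof is in Appendix D.

### 4.3 Rough Models: Independent Noise

Knowing the utilities does not tell the leader how the follower will act. When his errors are independent, she can learn that too, without analyticity.

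**Theorem 3.** *Suppose the model is regular and is generated by i.i.d. noise of unknown law with hazard rate at most $L$. If $V$ has a known gap $\sigma$, then $O\big(m^2n\,\sigma^{-6}\epsilon^{-10}\log\frac{mn}{\sigma\delta}\big)$ queries yield an $\epsilon$-predictor with probability $1-\delta$.*

*Proof Sketch.* A multiscale expansion shows that all these models lie within $\tau$ of one linear space. Its dimension is $O(\tau^{-1.1})$, independently of $n$. We recover $V$ by Corollary 1(b) and then regress onto this space. The full proof is in Appendix E. ∎

### 4.4 The Limits of the Blessing

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all small $\epsilon$, each bound below holds in some game with $m,n\le1/\epsilon$. Even a leader who knows $U$ and $V$ needs the stated number of queries to find an $\epsilon$-optimal commitment with probability $2/3$.*

*(a) Against analytic models: $\epsilon^{-2}\exp(c\sqrt{\log(1/\epsilon)})$. Here $m,n=O(\sqrt{\log(1/\epsilon)})$.*

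*(b) Against regular models: $\exp(c\,\epsilon^{-1/4})$.*

*(c) Against models satisfying only (A2)–(A4): $\epsilon^{-c\log(1/\epsilon)/\log\log(1/\epsilon)}$.*

*The games in (a) and (b) have gap $1$.*

*Proof Sketch.* The follower is slightly more sensitive to payoffs near one hidden utility profile. The leader must find that profile among many candidates, and each query is informative about only a small fraction of them. The full proof is in Appendix F. ∎

By (a), the factor $\Gamma$ cannot be replaced by $\exp(o(\sqrt{\log(1/\epsilon)}))$, even at the cost of any polynomial in $m$ and $n$. By (b), the noise assumption cannot be dropped from Theorem 3. Together with Corollary 1(b), part (b) also shows that for regular models the utilities can be easy to learn while the optimal commitment is exponentially hard.

## 5 Conclusion

The blessing of bounded rationality does not depend on the logit formula. Among responsive, order-preserving models, symmetry and analyticity are enough, and the worst-case price of not knowing the model is $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$.

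Three questions remain open. Does Theorem 3 hold without an inducibility gap? Can calibration be done in polynomial time, with moderate dependence on $L$? What happens for followers, such as those of prospect theory, whose choices do not depend on expected utilities alone?

## Appendix A: Proof of Proposition 1

Both families are symmetric, continuously differentiable, and unchanged when a constant is added to $u$. We first show that (A2) and (A3) follow from the bounds

$$-\partial_kQ_j\ge c/n^2\quad(k\ne j),\qquad \partial_jQ_j\le C/n\qquad\text{on }B.\tag{1}$$

For $h\in H$, shift invariance gives

$$(Dq\,h)_j=n\sum_{k\ne j}(-\partial_kQ_j)(h_j-h_k).$$

This has absolute value at most $2C\|h\|$. It is at least $ch_j$ when $h_j$ is the largest coordinate of $h$. Integrating along $h=u-u'$ gives (A3), after exchanging $u$ and $u'$ if needed so that $\max_jh_j=\|h\|$. Taking $u'$ to be $u$ with two coordinates swapped gives (A2).

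**(a)** Write $p=\mathrm{softmax}(\Lambda u+\zeta)$ and $p^0=\mathrm{softmax}\,\zeta$. On $B$ we have $e^{-2\lambda}\le p_j/p_j^0\le e^{2\lambda}$. By exchangeability,

$$-\partial_kQ_j=\mathbb E[\Lambda p_jp_k]\ge e^{-4\lambda}\gamma/n^2,\qquad \partial_jQ_j\le\lambda Q_j\le\lambda e^{2\lambda}/n.$$

On $B(1/\lambda)$, each term in the softmax denominator has argument in $[-1,1]$. So $p_j$ is holomorphic there, with $|p_j|\le e^{2\lambda+2}p_j^0/\cos1$. Taking expectations gives (A4).

**(b)** Let $\bar F=1-F$. The hazard bound says that $\log\bar F$ is $\lambda$-Lipschitz. We have

$$Q_j(u)=\mathbb E\,\bar F\big(\max_{k\ne j}(u_k+\xi_k)-u_j\big),\tag{2}$$

so $\partial_jQ_j\le\lambda Q_j\le\lambda e^{2\lambda}/n$. Also

$$-\partial_kQ_j=\int f(t-u_j)f(t-u_k)\prod_{l\ne j,k}F(t-u_l)\,dt.$$

Restrict the integral to $\bar F(t)\le e^{-\lambda}/(2n)$. There every $\bar F(t-u_l)$ is at most $1/(2n)$. So the product over $l$ is at least $1/2$, and

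$$f(t-u_j)f(t-u_k)\ge\mu^2e^{-2\lambda}\bar F(t)^2\ge\mu^2e^{-2\lambda}\bar F(t)f(t)/\lambda.$$

Integrating gives (1).

Finally, probit probabilities are entire functions with strictly negative cross derivatives. For each fixed $n$, compactness gives (1) and (A4). ∎

## Appendix B: Proof of Theorem 1

Both responses are analytic on the hyperplane $\sum_ix_i=1$, so they agree on all of it. By symmetry and strict order preservation, $q_j(u)-q_k(u)$ has the sign of $u_j-u_k$, and the same holds for $\hat q$. Thus the affine functions $x\cdot(V_j-V_k)$ and $x\cdot(\hat V_j-\hat V_k)$ have the same sign on the whole hyperplane. Hence

$$\hat V_j-\hat V_k=a_{jk}(V_j-V_k)\quad\text{for some }a_{jk}>0.$$

*Case 1: the columns of $V$ are not collinear.* Around any noncollinear triple these differences sum to zero, which forces the three factors to be equal. Fix such a triple, with common factor $a$. Every column $V_l$ lies off one of the three lines through two points of the triple, say the line through $V_j$ and $V_k$. Then $a_{lj}=a_{jk}=a$. So $\hat V_l-aV_l$ does not depend on $l$. It is zero because the rows are centered.

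*Case 2: the columns are collinear.* The columns of each matrix sum to zero, so $V=wb^\top$ and $\hat V=w\hat b^\top$ with $b,\hat b\in H$. The rows of $V$ differ, so $b\neq0$ and $w$ is not constant. Hence $w\cdot x$ takes every real value on the hyperplane, and $q(tb)=\hat q(t\hat b)$ for all real $t$.

The derivatives of $q$ and $\hat q$ at $0$ are nonzero linear maps of $H$ that commute with all permutations. They are therefore nonzero scalars. Differentiating at $t=0$ gives $\hat b=ab$, and $a>0$ because the $a_{jk}$ are positive. ∎

## Appendix C: Proof of Theorem 2

Let $\mathrm{par}(K)$ be the number of partitions of the integer $K$. The classical bound $\mathrm{par}(K)\le e^{\pi\sqrt{2K/3}}$ gives

$$(K+1)^2\,\mathrm{par}(K)\le e^{5\sqrt K}.\tag{3}$$

Call a map *admissible* if it is holomorphic, takes values in $H_{\mathbb C}$, commutes with permutations, and is real at real points. The extension in (A4) is admissible by the identity theorem. Let $\mathcal P_K$ be the real vector space of admissible polynomial maps on $H_{\mathbb C}$ of degree at most $K$.

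**Lemma 1 (Dimension-Free Approximation).** *We have $\dim\mathcal P_K\le e^{5\sqrt K}$. For each $r\in(0,1]$ there is $\theta=\theta(r)\in(0,1)$ with the following property. Every admissible $f$ on $B(r)$ with $\|f\|\le M$ is within $M\theta^K/(1-\theta)$ of a member of $\mathcal P_K$, uniformly on $B(r/2)$.*

*Proof.* A member of $\mathcal P_K$ is determined by its first coordinate. Composed with the centering map, that coordinate is a polynomial on $\mathbb R^n$ that is symmetric in $u_2,\dots,u_n$. Such polynomials are spanned by products of a power of $u_1$ and a monomial symmetric polynomial in the other variables. The latter are indexed by partitions of integers up to $K$. So (3) bounds the dimension.

Let $\Omega$ be the open $r/3$-neighborhood of $[0,1]$ in $\mathbb C$. If $z\in B(r/2)$ and $t\in\Omega$, then $tz\in B(r)$. This holds because $B(r/2)$ is convex and contains $0$, and $\|z\|\le3/2$.

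Let $\varphi$ be the Riemann map from the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$. Its Taylor coefficients are real, and $\theta=\varphi^{-1}(1)$ lies in $(0,1)$. Expand

$$f(\varphi(\omega)z)=\sum_{k\ge0}c_k(z)\,\omega^k.$$

Cauchy's estimate gives $\|c_k(z)\|\le M$. Since $\varphi(0)=0$, each $c_k$ is a real linear combination of the homogeneous Taylor terms of $f$ at $0$ of degree at most $k$. These terms are admissible, so $c_k\in\mathcal P_k$. The required approximation is $\sum_{k\le K}\theta^kc_k$. ∎

**Lemma 2 (Uniform Inversion).** *There is $s=s(L)\in(0,1)$ such that every analytic model $q$ has the following properties.*

*(i) $\|q(z)-q(u)\|\le2L\|z-u\|$ whenever $u\in B$ and $\|z-u\|\le s$.*

*(ii) On the open $s$-neighborhood of $q(B)$ in $H_{\mathbb C}$ there is an admissible $g$ with $q(g(v))=v$ and $\|g\|\le2$. Whenever $u\in B$ and $\|v-q(u)\|<s$,*

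$$\frac{\|v-q(u)\|}{2L}\le\|g(v)-u\|\le2L\,\|v-q(u)\|.\tag{4}$$

*Proof.* Fix $u\in B$ and let $A=Dq(u)$. By (A3), and by continuity if $u$ is a boundary point, $\|h\|/L\le\|Ah\|\le L\|h\|$ for real $h\in H$. The same holds for complex $h$, because $A$ is real and $\|h\|=\max_{|\omega|=1}\|\mathrm{Re}(\omega h)\|$.

Cauchy's estimate on a bidisc of radius $1/(4L)$ bounds the norm of $D^2q$ by $16L^3$ on $B(1/(2L))$. Put $\varrho=1/(32L^4)$. On the ball $\|z-u\|\le\varrho$ we then have $\|Dq(z)-A\|\le1/(2L)$. So $q$ changes distances in this ball by a factor between $1/(2L)$ and $2L$. Setting $s=\varrho/(4L)$ gives (i).

If $\|v-q(u)\|<s$, the map $z\mapsto z+A^{-1}(v-q(z))$ is a $\frac12$-contraction of the ball into itself. So $v$ has a unique preimage $g(v)$ in the ball, and (4) holds.

Suppose also that $\|v-q(u')\|<s$ for some $u'\in B$. Then $\|u-u'\|<2Ls$ by (A3). The preimage constructed from $u'$ is therefore within $4Ls=\varrho$ of $u$, and the two preimages coincide. Thus $g$ is well defined. By uniqueness it commutes with permutations and with complex conjugation. It is holomorphic by the inverse function theorem. ∎

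*Proof of Theorem 2.*

**Step 1: finitely many classes.** Put $r=s/(4L)$ and $\eta=r/(10L)$. By Lemma 1, every analytic model is within $\eta/4$ on $B$ of a member of $\mathcal P_{K_0}$, where $K_0$ depends only on $L$. These approximations lie in a ball of bounded radius in a normed space of bounded dimension. So the analytic models can be split into $N=N(L)$ classes, each of diameter at most $\eta$ in the uniform norm on $B$.

We may assume $\epsilon\le\eta$, at the cost of enlarging $C$. For a constant $C_0\ge1$ chosen in Step 5, set

$$\ell=\log(1/\epsilon),\qquad R=\big\lceil e^{C_0\sqrt\ell}\big\rceil,\qquad \tau=\frac{\epsilon}{120L^2R}.$$

We abort the algorithm if $\mathcal C$ becomes empty or if it requests more than $NR$ calibration rounds. Each estimate uses $O(n\tau^{-2}\log(n(m+NR)/\delta))$ fresh queries. The numbers of strategies and queries are then as claimed. With probability $1-\delta$ all estimates are accurate to within $\tau$, and we assume this from now on.

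The true pair always lies in $\mathcal C$, so any output is an $\epsilon$-predictor. It remains to bound the number of rounds.

**Step 2: a witness for each round.** The function $D$ is Lipschitz by (A3), and $D(e_1)\le2\tau<\epsilon$. So whenever the algorithm does not stop, a point with $D(x)=\epsilon$ exists. At the chosen point, some pair in $\mathcal C$ has error between $\epsilon/3$ and $\epsilon$. Call it the *witness* of the round. Its error at every previously queried strategy is at most $2\tau$.

Suppose that $NR$ rounds occur. Then $R$ of them have witness models in the same class. List their strategies in order as $x^1,\dots,x^R$, with witnesses $(q_t,V^t)$ and inverses $g_t$. Fix a model $q_0$ in this class, with inverse $g_0$.

**Step 3: a common change of variable.** Let $u\in B$ and $\|z-u\|<r$. Then $\|q_0(z)-q_t(u)\|\le2Lr+\eta<s$. Hence $T_t=g_t\circ q_0$ is admissible on $B(r)$ and bounded by $2$.

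By Lemma 1 there is $p_t\in\mathcal P_K$ within $\tau$ of $T_t$ on $B(r/2)$, where $K=O(\log(1/\tau))$. Give $\mathcal P_K$ the norm $\|p\|_*=\sup_{B(r/2)}\|p\|$. Then $\|p_t\|_*\le3$.

Let $x$ be any of $e_1,\dots,e_m,x^1,\dots,x^R$. Some witness in the class has error at most $\epsilon$ at $x$, so $y(x)$ is within $2\eta$ of $q_0(B)$. By (4), the point $w(x)=g_0(y(x))$ is within $4L\eta<r/2$ of $B$. This point does not depend on $t$, and $T_t(w(x))=g_t(y(x))$ for every $t$.

Applying (4) to $q_t$ with $u=(V^t)^\top x$ gives

$$\big\|p_t(w(x))-(V^t)^\top x\big\|\ \begin{cases}\le5L\tau&\text{if }x=e_i,\text{ or }x=x^k\text{ with }k<t,\\[2pt] \ge\epsilon/(6L)-\tau&\text{if }x=x^t.\end{cases}\tag{5}$$

**Step 4: eliminating the utilities.** Define linear maps $\Lambda_k:\mathcal P_K\to H$ by

$$\Lambda_kp=p(w(x^k))-\sum_ix^k_i\,p(w(e_i)).$$

They satisfy $\|\Lambda_kp\|\le2\|p\|_*$. Since $(V^t)^\top x^k=\sum_ix_i^k(V^t)^\top e_i$, the bounds (5) give

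$$\|\Lambda_kp_t\|\le10L\tau\quad(k<t),\qquad\|\Lambda_tp_t\|\ge\frac{\epsilon}{6L}-10L\tau.$$

**Step 5: packing.** Consider the $2^R$ subset sums of $p_1,\dots,p_R$. Each has norm at most $3R$. Take two different subsets, and let $k$ be the first index at which they differ. Applying $\Lambda_k$ to the difference of their sums gives a vector of norm at least

$$\frac{\epsilon}{6L}-10LR\tau=\frac{\epsilon}{12L}.$$

So the sums are $\epsilon/(24L)$-separated in $\|\cdot\|_*$. Comparing volumes in $\mathcal P_K$ yields

$$2^R\le(1+144LR/\epsilon)^{\dim\mathcal P_K}.$$

Both $K$ and $\log(1+144LR/\epsilon)$ are $O(C_0\ell)$. By Lemma 1, therefore, $R\le\exp(C_1\sqrt{C_0\ell})$, where $C_1$ depends only on $L$. This contradicts the definition of $R$ once $C_0>C_1^2$. So the algorithm stops in fewer than $NR$ rounds. ∎

## Appendix D: Proof of Corollary 1

Apply (A1) and (A3) to $u$ and its copy with coordinates $j$ and $k$ swapped. Together with (A2), this shows that every regular model satisfies

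$$(u_j-u_k)/L\le q_j(u)-q_k(u)\le L(u_j-u_k)\qquad\text{when }u_j\ge u_k.\tag{6}$$

**Lemma 3 (Rigidity).** *Suppose the responses of two regular pairs $(q,V)$ and $(\hat q,\hat V)$ differ by at most $\eta$ on all edges of $\Delta_m$. If $V$ has gap $\sigma$, then $\max_{i,j}|\hat V_{ij}-aV_{ij}|=O(\eta/\sigma^2)$ for some $a\in[1/(2L^2),2L^2]$.*

*Proof.* Assume $\eta\le\sigma/(4L)$, since otherwise $a=1$ works.

*Pairs of actions.* Fix $j<k$, and put $v=V_j-V_k$ and $\hat v=\hat V_j-\hat V_k$. Let $v_+$ be the largest entry of $v$, and let $\hat v_+$ be the corresponding entry of $\hat v$. The gap gives $v_+\ge\sigma$ and $\min_iv_i\le-\sigma$. Applying (6) to both models at that pure strategy gives

$$a_{jk}=a_{kj}:=\hat v_+/v_+\in[1/(2L^2),2L^2].$$

Put $d=\hat v-a_{jk}v$, which vanishes at the index of $v_+$.

If $v_i>0\ge v_{i'}$, consider the strategy $x$ proportional to $|v_{i'}|e_i+v_ie_{i'}$. It has $x\cdot v=0$, so (6) gives $|x\cdot\hat v|\le2L\eta$. Since $v_i+|v_{i'}|\le4$,

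$$\big|\,|v_{i'}|\,d_i+v_i\,d_{i'}\big|\le8L\eta.$$

Taking $i$ to be the index of $v_+$ gives $|d_{i'}|\le8L\eta/v_+$ whenever $v_{i'}\le0$. Taking $i'$ to minimize $v$ then gives $|d_i|\le16L\eta/\sigma$ whenever $v_i>0$. So $\|d\|\le\beta:=16L\eta/\sigma$.

*Triples of actions.* Summing around a triangle $j,k,l$ gives $\|c_jV_j+c_kV_k+c_lV_l\|\le3\beta$, where

$$c_j=a_{jk}-a_{lj},\qquad c_k=a_{kl}-a_{jk},\qquad c_l=a_{lj}-a_{kl}.$$

These coefficients sum to zero. If $c_j$ has the largest absolute value, the combination equals $\pm\big(|c_k|(V_j-V_k)+|c_l|(V_j-V_l)\big)$. Its inner product with the strategy $x^j$ of Definition 2 has absolute value at least $|c_j|\sigma$. So all three coefficients are at most $3\beta/\sigma$ in absolute value.

Take $a=a_{12}$. Every column of $\hat V-aV$ is then within $\beta+6\beta/\sigma$ of the first column. The columns sum to zero, which proves the lemma. ∎

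For part (a) of the corollary, apply Theorem 2 with accuracy $\eta=c\sigma^2\epsilon$ and then Lemma 3.

For part (b), place a grid of spacing at most $\eta$ on every edge of $\Delta_m$. Estimate $y$ to within $\eta$ at these $O(m^2/\eta)$ points, and output any regular pair that is within $\eta$ of all the estimates. The true pair qualifies with probability $1-\delta$. By (A3), the output has error $O(\eta)$ on all edges, so Lemma 3 applies. ∎

## Appendix E: Proof of Theorem 3

**Lemma 4 (One Space for All Noise Laws).** *For all $\lambda>0$, $n\ge2$ and $\tau\in(0,\frac12)$, there is a linear space $E$ of finitely-valued functions on $B$ that contains the constants and has dimension $O_\lambda(\tau^{-1.1})$. For every i.i.d. noise with hazard rate at most $\lambda$, the function $nQ_1$ is uniformly within $\tau$ of a member of $E$.*

*Proof.* Constants in this proof depend only on $\lambda$. Put $s_k=u_1-u_k\in[-2,2]$. Then

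$$nQ_1(u)=\int\prod_{k=2}^n\big(1-\bar F(t+s_k)\big)\;n\,dF(t).$$

Under the measure $n\,dF$, the quantity $\alpha=n\bar F(t)$ is distributed as Lebesgue measure on $[0,n]$.

Fix $t$, and put $\psi(s)=\bar F(t+s)$ and $\kappa=e^{2\lambda}$. On $[-2,2]$ the hazard bound gives

$$\frac{\alpha}{\kappa n}\le\psi\le\min\Big(1,\frac{\kappa\alpha}n\Big),\qquad\mathrm{Lip}(\psi)\le\frac{\lambda\kappa\alpha}n.$$

Divide $[-2,2]$ into $2^l$ equal intervals, called the intervals of *level* $l$. Let $\psi_l$ be the step function that averages $\psi$ over each of them. Then $|\psi_l-\psi_{l-1}|\le8\lambda\kappa2^{-l}\alpha/n$.

Let $\rho=2^{0.95}$. For complex $z$ with $|z|\le\rho$, define

$$\psi^z=\psi_b+\sum_{l>b}z^l(\psi_l-\psi_{l-1}),\qquad P(z)=\prod_{k=2}^n\big(1-\psi^z(s_k)\big).$$

Since $\rho<2$, we can fix $b=b(\lambda)$ so that the series has modulus at most $\alpha/(2\kappa n)$. Then $P(1)$ is the integrand, and

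$$|\psi^z|\le\frac{2\kappa\alpha}n,\qquad|P(z)|\le\Big(1-\frac{\alpha}{2\kappa n}\Big)^{n-1}\le e^{-\alpha/(4\kappa)}.$$

We make three truncations.

1. Discard all $t$ with $\alpha>A$. For a suitable $A=O(\log(1/\tau))$ with $A\ge1$, this changes the integral by at most $\tau/2$.
2. Expand the product $P(z)$ and keep the terms with at most $K$ factors $\psi^z$. Call the result $P_K(z)$. The error is at most $\sum_{i>K}(2\kappa A)^i/i!$, which is at most $\tau/(4A)$ for a suitable $K=O(A)$. In particular $|P_K(z)|\le2$ for $|z|\le\rho$.
3. Keep the Taylor terms of $P_K(z)$ of degree at most $N$. By Cauchy's estimate, the error at $z=1$ is at most $2\rho^{-N}/(\rho-1)$. This is at most $\tau/(4A)$ for some $N$ with $\rho^N=O(A/\tau)$.

After integrating over $\alpha\le A$, the total error is at most $\tau$.

What remains is a linear combination of the functions

$$u\longmapsto\sum_{k_1,\dots,k_i\ge2\text{ distinct}}\ \prod_{h=1}^i\mathbf 1[s_{k_h}\in I_h].$$

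Here $0\le i\le K$, each $I_h$ is an interval of level at least $b$, and the levels that exceed $b$ sum to at most $N$. These functions do not depend on $F$ or $t$. Let $E$ be their span.

Each function depends only on the multiset of its intervals. There are at most $(K+1)^{2^b}$ choices for the intervals of level $b$. If the other levels sum to $N'$, there are at most $\mathrm{par}(N')$ choices of those levels, and then at most $2^{N'}$ choices of intervals. By (3),

$$\dim E\le(K+1)^{2^b}e^{5\sqrt N}2^N.$$

Since $2^N=O((A/\tau)^{1/0.95})$ and $1/0.95<1.1$, this is $O(\tau^{-1.1})$. ∎

We use the Kiefer–Wolfowitz theorem [14] in the same way as [15]. It states that a finite set spanning $\mathbb R^d$ carries a probability distribution, supported on at most $d(d+1)/2$ points, whose second-moment matrix $G$ satisfies $\phi^\top G^{-1}\phi\le d$ for every $\phi$ in the set.

*Proof of Theorem 3.* Apply Corollary 1(b) with accuracy $\tau$ to obtain $\hat V$ within $\tau$ of $aV$.

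The noise defines $Q$ on all of $\mathbb R^n$. By (2), each $\log Q_j$ is $2L$-Lipschitz. Hence $y(x)$ is within $O(\tau)$ of $q(\hat V^\top x/a)$. The model $u\mapsto Q(u/a)$ comes from the noise $a\xi$, whose hazard rate is at most $2L^3$.

Take $E$ from Lemma 4 with $\lambda=2L^3$. Let $\phi(x,j)$ list the values of a basis of $E$ at the vector $\hat V^\top x$ with coordinates $1$ and $j$ swapped. The leader knows these features, and they form a finite set. By symmetry there is a vector $\theta$ such that

$$|y_j(x)-\theta\cdot\phi(x,j)|=O(\tau)\qquad\text{for all }x,j.$$

Work in the span of the features, whose dimension is $d=O(\tau^{-1.1})$. For each support point of the Kiefer–Wolfowitz distribution, choose a pair $(x,j)$ with that feature and estimate $y_j(x)$ to within $\tau$. Let $\hat\theta$ be the least-squares fit weighted by this distribution.

Least squares is an orthogonal projection, so $(\hat\theta-\theta)^\top G(\hat\theta-\theta)=O(\tau^2)$. By Cauchy–Schwarz, the prediction $\hat\theta\cdot\phi(x,j)$ has error $O(\tau\sqrt d)=O(\tau^{0.45})$ for all $x$ and $j$.

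Choose $\tau=c\epsilon^{20/9}$. Up to a factor $\log\frac{mn}{\sigma\tau\delta}$, the two phases use $O(m^2n\sigma^{-6}\tau^{-3})$ and $O(nd^2\tau^{-2})=O(n\tau^{-4.2})$ queries. Since $4.2\cdot20/9<10$, the stated bound follows. ∎

## Appendix F: Proof of Theorem 4

**A common construction.** Fix integers $2\le k\le r$ and entire functions $b_1,\dots,b_r$ on $H_{\mathbb C}$ that are real on $H$. Put $\eta=4n\epsilon$. For each $k$-subset $S\subseteq[r]$, define

$$\phi_S=\prod_{a\in S}b_a,\qquad q_S(u)=\Big(\frac12+\eta\,\phi_S(u)\Big)u.$$

The reference model is $q_\circ(u)=u/2$.

Suppose that $\eta\phi_S$ is bounded by $1/8$ and is $1/8$-Lipschitz on $B$. Then $\|q_S\|\le5/8$, so $q_S$ defines probabilities. It satisfies (A2). It satisfies (A3) because $q_S-q_\circ$ is $1/4$-Lipschitz.

If $|\eta\phi_S|\le1/8$ on all of $B(1)$, then the Lipschitz bound follows from Cauchy's estimate, and (A4) holds as well.

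Our games will have the following two properties, for every $x$ and $u=V^\top x$.

- (P1) $b_a(u)\ge0$ for all $a$, and $\sum_ab_a(u)\le k+1$.
- (P2) Against $q_S$, the leader earns at most $\frac5{4n}+2\epsilon\,\phi_S(u)$. Some strategy earns $\frac5{4n}+2\epsilon$.

**Lemma 5.** *Let $M=e^{-1}(r/(ek))^k$, and suppose $M\ge12$. Assume (P1), (P2), and $|\eta\phi_S|\le1/8$ on $B$. A learner that succeeds with probability $2/3$ against every $q_S$ needs $T\ge M/(16\eta^2)$ queries.*

*Proof.* By (P1) and the AM–GM inequality, $0\le\phi_S(u)\le e$. Also $\sum_S\phi_S(u)\le(k+1)^k/k!\le e^{k+1}$. Draw $S$ uniformly. Since $\binom rk\ge(r/k)^k$, every strategy has $\mathbb E_S\,\phi_S(u)\le1/M$.

By (P2), success requires $\phi_S\ge1/2$ at the output strategy. If the responses come from $q_\circ$, the output is independent of $S$, and this event has probability at most $2/M$.

For a single query, $nQ_{S,j}\ge3/8$ gives

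$$\mathrm{KL}(Q_\circ\,\|\,Q_S)\le\sum_j\frac{(Q_{\circ,j}-Q_{S,j})^2}{Q_{S,j}}\le\frac83\eta^2\phi_S^2\le8\eta^2\phi_S.$$

By the chain rule, the divergence between the two laws of the transcript, averaged over $S$, is at most $8T\eta^2/M$. Pinsker's inequality gives $\frac23\le\frac2M+\sqrt{4T\eta^2/M}$, and the bound follows. ∎

**Parts (a) and (b).** Let $r=8k$ and $n=2k+2$. The leader has two kinds of rows.

- There are $k+1$ *main* rows $\frac12(1,-1,s,-s)$, one for each nonincreasing $s\in\{0,1\}^k$. Their mixtures give every $s$ with $1\ge s_1\ge\dots\ge s_k\ge0$.
- There are $n$ *extra* rows $e_j-\mathbf 1/n$. They give the game gap $1$.

The leader earns $1$ if she plays a main row and the follower plays action $1$. Otherwise she earns $0$.

For $a=0,\dots,r$ and real $t$, define the Fejér kernels

$$J_a(t)=\Big|\frac1{r+1}\sum_{l=0}^re^{2\pi il\,(t-a/(r+1))}\Big|^2.$$

They are nonnegative and $1$-periodic, and they sum to $1$. They satisfy $J_a(a'/(r+1))=\mathbf 1[a=a']$ for $0\le a'\le r$. Each is a trigonometric polynomial of degree $r$ whose coefficients have absolute sum $1$, and we extend it to $\mathbb C$ as such. Put

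$$b_a(u)=\frac12\sum_{j=1}^nJ_a(4u_j^2),\qquad a=1,\dots,r.$$

These functions are invariant under permutations, so $q_S$ satisfies (A1). Property (P1) holds on all of $B$.

To check (P2), let $t$ be the weight on the extra rows. Then $u_1\le(1+t)/2$, so $n$ times the leader's payoff is

$$(1-t)\Big(1+\big(\tfrac12+\eta\phi_S\big)u_1\Big)\le\frac54+\frac\eta2\,\phi_S,$$

with equality when $t=0$. Now take $t=0$, and let $s_1^2,\dots,s_k^2$ be the numbers $a/(r+1)$ for $a\in S$, in decreasing order. The first two actions contribute $J_a(1)=0$ to each $b_a$. So $b_a=1$ for all $a\in S$, and $\phi_S=1$. This proves (P2).

Here $M\ge2^k/e$, so Lemma 5 gives $T=\Omega(2^k/(k\epsilon)^2)$. It remains to see how large $k$ can be.

For (a), on $B(1)$ we have $|4z_j^2|\le16$. So $|b_a|\le(k+1)e^{32\pi r}$ and $|\phi_S|\le e^{O(k^2)}$. The models are therefore analytic for $k=\lfloor c'\sqrt{\log(1/\epsilon)}\rfloor$, where $c'$ is a small absolute constant. This proves (a).

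For (b), each $b_a$ is $O(k^2)$-Lipschitz on $B$. By (P1) and AM–GM, any product of $k-1$ or $k$ distinct $b_a$ is at most $e^2$ on $B$. So $\phi_S$ is bounded by $e^2$ and is $O(k^3)$-Lipschitz. Since $\eta=O(k\epsilon)$, the models are regular for $k=\lfloor c'\epsilon^{-1/4}\rfloor$. This proves (b).

**Part (c).** Let $m=r=\lfloor\epsilon^{-1/2}\rfloor$ and $n=2r+2$. Choose $V$ so that $V^\top x=\frac12(1,-1,x,-x)$. The leader earns $1$ exactly when the follower plays action $1$.

Put $b_a(u)=2k\,u_{a+2}$, so that $b_a(V^\top x)=kx_a$. Then (P1) holds. Property (P2) also holds, since $u_1=\frac12$ always and the uniform strategy on $S$ attains $\phi_S=1$.

On $B(1)$ we have $|\phi_S|\le(4k)^k$, while $\eta=O(\sqrt\epsilon)$. So (A2)–(A4) hold for $k=\lfloor c'\log(1/\epsilon)/\log\log(1/\epsilon)\rfloor$. For small $\epsilon$ we have $M\ge\epsilon^{-k/3}$, and Lemma 5 gives (c). ∎
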